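# Exact contraction rates for the gamma Markov chain prior when a Poisson intensity may be close to zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugushvili, van der Meulen, Schauer and Spreij estimate a Poisson intensity from $n$ realisations by a Bayesian histogram with $N$ equal bins. With independent gamma heights and $N\asymp n^{1/(2h+1)}$, it attains the optimal rate for $h$-Hölder intensities, $0<h\le1$. To lessen the dependence on $N$, they link the heights by a gamma Markov chain with one smoothing parameter. We determine how far this helps over a Hölder class whose members have no common positive lower bound.

Let $N\ge n^{1/(2h+1)}$ be deterministic and grow at most polynomially. The best worst-case $L_1$ posterior contraction rate, over all ways of choosing the smoothing parameter, is $\min(\sqrt{N/n},\,n^{-2h/(5h+2)})$. Hence the chain is rate optimal only for the same $N$ as the independent prior.

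If moreover $N\le n/\log^2n$ and the smoothing parameter has a fixed hyperprior with a polynomially decaying density, the exact worst-case rate in $L_1$ and $L_2$ is $\min(\sqrt{N/n},\,n^{-h/(3h+2)})$. Under the same conditions, the exact rate at the single intensity $\lambda_0(x)=x$ is $\min(\sqrt{N/n},\,n^{-2/7})$.

## 1 Introduction

A histogram prior with independent heights needs a well chosen number of bins. A common remedy is to take many bins, make neighbouring heights dependent, and learn the strength of the dependence from the data. Gugushvili et al. (2018) recommend such a method for Poisson point processes, based on the gamma Markov chain (GMC) prior. They find in simulations that it is insensitive to the number of bins, and leave its frequentist asymptotics open. In this paper we establish the limits of this insensitivity by matching lower and upper bounds.

### 1.1 Setting

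The data $X^{(n)}$ consist of $n$ independent Poisson point processes on $[0,1]$ with intensity $\lambda_0$. The interval is divided into $N=N_n$ bins $B_1,\dots,B_N$ of equal length, where $N$ does not depend on the data. The intensity is modelled as $\lambda=\sum_k\psi_k\mathbf 1_{B_k}$.

For independent gamma priors on the $\psi_k$ and $N\le n$, the proofs of Theorems 1 and 2 in Gugushvili et al. (2018) give the $L_2$ contraction rate $N^{-h}+\sqrt{N/n}$. For $N\asymp n^{1/(2h+1)}$ this is the minimax rate $n^{-h/(2h+1)}$, see Kutoyants (1998). Those proofs use only the Hölder condition and an upper bound on $\lambda_0$. The guarantee is therefore uniform over intensities that come arbitrarily close to zero, or vanish. We hold the GMC prior to the same standard.

### 1.2 Literature overview

The GMC prior originates in Cemgil and Dikmen (2007). Its statistical uses are surveyed by Belomestny et al. (2023). We know of no published contraction rate for it. For other priors on Poisson intensities, Belitser et al. (2015), Kirichenko and van Zanten (2015) and Dolera et al. (2026) prove upper bounds when $\lambda_0$ is bounded away from zero.

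On a fine grid the logarithm of the chain resembles a scaled Brownian motion. In the white noise model, Szabó et al. (2013) show that learning the scale of a Gaussian prior of this regularity gives the optimal rate for every smoothness below one. That suggests a favourable answer here too. Rousseau and Szabó (2017) develop a general method for locating a hyperparameter by comparing marginal likelihoods, and we follow this strategy in Theorems 2 and 3.

The closest lower bounds are those of Castillo (2008) for a given Gaussian prior, and of Agapiou and Wang (2024), who show in white noise that Gaussian priors are suboptimal over spatially inhomogeneous Besov classes. Our prior is not Gaussian, its smoothing parameter may be data driven, and the loss occurs on ordinary Hölder classes. That oscillations near zero can change rates goes back to Birgé (1986), for the Hellinger loss. For our losses the minimax rate is unchanged, and the deterioration is due to the prior.

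### 1.3 Our contribution

The table gives the exact rates under the conditions of Section 3. In each row the rate is $\sqrt{N/n}$, as for independent heights, until $N$ reaches a threshold. Beyond it the rate no longer depends on $N$.

| Smoothing parameter | Intensity | Loss | Threshold | Rate beyond it |
|---|---|---|---|---|
| best possible choice | worst case, $h$-Hölder | $L_1$ | $n^{\frac{h+2}{5h+2}}$ | $n^{-\frac{2h}{5h+2}}$ |
| polynomial-tail hyperprior | worst case, $h$-Hölder | $L_1$, $L_2$ | $n^{\frac{h+2}{3h+2}}$ | $n^{-\frac{h}{3h+2}}$ |
| polynomial-tail hyperprior | fixed, one zero of order $p\ge1$ | $L_1$, $L_2$ | $n^{\frac{p+2}{3p+4}}$ | $n^{-\frac{p+1}{3p+4}}$ |

The first row assumes polynomially many bins, and the upper bounds in the other two assume $N\le n/\log^2n$. For Lipschitz intensities the optimal exponent $1/3$ thus drops to $2/7$ under the best tuning and to $1/5$ under the hyperprior. The lower bounds cover every hyperprior on the smoothing parameter used by Gugushvili et al. (2018).

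### 1.4 Structure of the paper

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

### 1.5 Notation

The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constants. We write $\|\cdot\|_q$ for the $L_q[0,1]$-norm and $|\cdot|$ for the Euclidean norm, and identify vectors in $\mathbb R^N$ with step functions. A *run* is a set of consecutive bins. We put $\nabla v_k=v_k-v_{k-1}$ for $2\le k\le N$. The adjoint is $\nabla^*R_k=R_k-R_{k+1}$, with $R_1=R_{N+1}=0$. The law of the data under $\lambda$ is $\mathbb P_\lambda$, while $\mathbb P$ and $\mathbb E$ refer to $\lambda_0$. The gamma law $\mathrm G$ is parametrised by shape and rate, and the inverse gamma law $\mathrm{IG}$ by shape and scale.

## 2 Gamma Markov chain prior

### 2.1 Likelihood

Put $m=n/N$, and let $\bar\lambda_k$ be the average of $\lambda_0$ over $B_k$. The total counts $H_k$ in the bins are independent Poisson variables with means $m\bar\lambda_k$. Their likelihood ratio is
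$$
\mathcal L(\psi)=\prod_{k=1}^N(\psi_k/\bar\lambda_k)^{H_k}e^{-m(\psi_k-\bar\lambda_k)},
$$
where a power with $H_k=0$ is read as one.

### 2.2 Prior

Fix $\alpha_1,\beta_1>0$. Given the smoothing parameter $\alpha>0$, the prior $\Pi_\alpha$ is defined by
$$
\psi_1\sim\mathrm G(\alpha_1,\beta_1),\qquad \zeta_k\mid\psi_{k-1}\sim\mathrm{IG}(\alpha,\alpha\psi_{k-1}),\qquad \psi_k\mid\zeta_k\sim\mathrm G(\alpha,\alpha/\zeta_k).
$$
This is the version with two equal shape parameters, which Gugushvili et al. (2018) implement. A hyperprior $\pi$ on $\alpha$ gives a joint prior $\Pi$ for $(\alpha,\lambda)$. We use two conditions on it.

**Assumption 1.** The hyperprior does not depend on $n$, and $\pi([a,2a])\ge c\,\pi([a,\infty))$ for some $c>0$ and all large $a$.

**Assumption 2.** The hyperprior does not depend on $n$ and has a density with $\pi(a)\asymp a^{-1-\nu}$ on $[1/2,\infty)$, for some $\nu>0$.

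The second condition implies the first. Exponential, gamma and uniform hyperpriors satisfy Assumption 1. Inverse gamma hyperpriors, including the Lévy distribution, satisfy both.

### 2.3 Posterior

Write $\theta_k=\log\psi_k$, $V(x)=2\log\cosh(x/2)$ and $S(\theta)=\sum_{k\ge2}V(\nabla\theta_k)$. Put $H_k'=H_k+\alpha_1\mathbf 1_{k=1}$ and $m_k'=m+\beta_1\mathbf 1_{k=1}$.

**Lemma 1.** *Under $\Pi_\alpha$, the sequence $\theta$ is a random walk whose steps have density $c_\alpha e^{-\alpha V}$. Under $\Pi_\alpha(\cdot\mid X^{(n)})$, its density is proportional to $e^{-U}$, where*
$$
U(\theta)=\sum_k\big(m_k'e^{\theta_k}-H_k'\theta_k\big)+\alpha S(\theta).
$$

The posterior under any hyperprior is a mixture of the measures $\Pi_\alpha(\cdot\mid X^{(n)})$.

## 3 Bayesian asymptotics

Fix $0<h\le1$ and $L>0$. Let $\mathcal F$ consist of all $\lambda_0\colon[0,1]\to[0,L]$ with
$$
|\lambda_0(x)-\lambda_0(y)|\le L|x-y|^h\quad\text{and}\quad\max\lambda_0\ge L/4 .
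$$
The last condition keeps the expected number of points of order $n$. Below, $M_n$ is an arbitrary sequence tending to infinity.

### 3.1 Arbitrary smoothing parameter

**Theorem 1.** *Let $N\ge n^{1/(2h+1)}$ and $\log N\lesssim\log n$, and put $\varepsilon_n=\min(\sqrt{N/n},\,n^{-2h/(5h+2)})$.*

*(i) There are $\eta>0$ and strictly positive $\lambda_0=\lambda_{0,n}\in\mathcal F$ such that*
$$
\mathbb E\Big[\sup_{\alpha>0}\Pi_\alpha\big(\|\lambda-\lambda_0\|_1\le\eta\varepsilon_n\mid X^{(n)}\big)\Big]\to0 .
$$

*(ii) There is a deterministic choice $\alpha=\alpha(n,N,h)$ such that*
$$
\sup_{\lambda_0\in\mathcal F}\mathbb E\big[\Pi_\alpha(\|\lambda-\lambda_0\|_1\ge M_n\varepsilon_n\mid X^{(n)})\big]\to0 .
$$

The supremum in (i) is inside the expectation. The bound therefore applies to every hyperprior, to every empirical Bayes rule, and to an oracle that chooses $\alpha$ knowing $\lambda_0$. It also holds in $L_2$, since $\|\cdot\|_1\le\|\cdot\|_2$.

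Fewer bins do not help either, because $L/2+(L/8)N^{-h}\sin(2\pi Nx)$ belongs to $\mathcal F$ and is at $L_1$ distance $\gtrsim N^{-h}$ from every histogram. Among polynomially growing $N$, the condition $N\asymp n^{1/(2h+1)}$ is thus necessary for the GMC posterior to attain the minimax rate over $\mathcal F$. No such sequence works for two values of $h$.

### 3.2 Hyperprior on the smoothing parameter

A hyperprior does not find the best $\alpha$, and a further power of $n$ is lost.

**Theorem 2.** *Let $N\ge n^{1/(2h+1)}$, and put $\varepsilon_n=\min(\sqrt{N/n},\,n^{-h/(3h+2)})$.*

*(i) Under Assumption 1, there are $\eta>0$ and strictly positive $\lambda_0=\lambda_{0,n}\in\mathcal F$ such that*
$$
\mathbb E\big[\Pi(\|\lambda-\lambda_0\|_1\le\eta\varepsilon_n\mid X^{(n)})\big]\to0 .
$$

*(ii) Under Assumption 2, if $N\le n/\log^2n$, then*
$$
\sup_{\lambda_0\in\mathcal F}\mathbb E\big[\Pi(\|\lambda-\lambda_0\|_2\ge M_n\varepsilon_n\mid X^{(n)})\big]\to0 .
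$$

The chain penalises relative changes of the intensity. A small oscillation at a low level is a large relative change, and it drives the posterior towards small $\alpha$. The same $\alpha$ then undersmooths where the intensity is high.

### 3.3 Intensities with a zero

The effect is present for fixed, smooth intensities as well.

**Theorem 3.** *Let $\lambda_0(x)=|x-x_0|^pf(x)$, where $x_0\in[0,1]$, $p\ge1$, and $f$ is Lipschitz and strictly positive on $[0,1]$. Let $N\ge n^{1/3}$, and put $\varepsilon_n=\min(\sqrt{N/n},\,n^{-(p+1)/(3p+4)})$.*

*(i) Under Assumption 1, for every interval $I\subset[0,1]$ of positive length there is $\eta>0$ such that*
$$
\mathbb E\big[\Pi(\|(\lambda-\lambda_0)\mathbf 1_I\|_1\le\eta\varepsilon_n\mid X^{(n)})\big]\to0 .
$$

*(ii) Under Assumption 2, if $N\le n/\log^2n$, then $\mathbb E[\Pi(\|\lambda-\lambda_0\|_2\ge M_n\varepsilon_n\mid X^{(n)})]\to0$.*

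One zero therefore slows contraction on every subinterval. On fine grids the rate is $n^{-2/7}$ for $\lambda_0(x)=x$ and $n^{-3/10}$ for $\lambda_0(x)=1+\cos2\pi x$. The independent gamma prior with $N\asymp n^{1/3}$ attains $n^{-1/3}$ for both.

## 4 Discussion

The GMC prior does protect against an excess of bins, since its rate stops deteriorating beyond a threshold. Without a lower bound on the intensity, however, the protection starts only after the optimal rate has been lost by a power of $n$.

The least favourable intensities in Theorems 1 and 2 have minima tending to zero. Our results thus do not rule out the optimal rate at a fixed, strictly positive intensity. They concern the whole posterior, and we prove no lower bound for its mean. Theorem 1(ii) is established in $L_1$ only, and for light-tailed hyperpriors we give only lower bounds.

## Appendix A. Proofs of the technical results

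### A.1 Preliminaries

*Proof of Lemma 1.* We may write $\zeta_k=\alpha\psi_{k-1}/G_k'$ and $\psi_k=\zeta_kG_k/\alpha$, with independent $\mathrm G(\alpha,1)$ variables $G_k,G_k'$. Then $\nabla\theta_k=\log(G_k/G_k')$ has density proportional to $e^{\alpha x}(1+e^x)^{-2\alpha}$, hence to $e^{-\alpha V(x)}$. Bayes' formula gives the rest. ∎

The function $V$ is even, with $0<V''\le1/2$, $V(x)\le x^2/4$ and $(V')^2=1-e^{-V}\le\min(1,V)$. From $\cosh(x+y)\cosh(x-y)\le\cosh^2x\cosh^2y$ we get $S(\theta+u)+S(\theta-u)\le2S(\theta)+2S(u)$. Consequently
$$
\tfrac12\{U(\theta+u)+U(\theta-u)\}-U(\theta)\le\sum_km_k'\psi_k(\cosh u_k-1)+\alpha S(u).\tag{1}
$$
Pairing opposite shifts in this way is a classical device, see e.g. Pfister (1981). By convexity of $V$, the integral $\alpha/c_\alpha=\int e^{-\alpha V(y/\alpha)}\,dy$ increases in $\alpha$, so
$$
c_{\alpha'}/c_\alpha\le\alpha'/\alpha\qquad(\alpha'\ge\alpha).\tag{2}
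$$

Let $\alpha\ge2$. A step of the walk has moment generating function $\Gamma(\alpha+t)\Gamma(\alpha-t)/\Gamma(\alpha)^2$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, this is at most $e^{4t^2/\alpha}$ for $|t|\le\alpha/2$, and the variance is at most $4/\alpha$. Let $\omega=\max\theta-\min\theta$ be the oscillation on a run of at most $j$ bins. Doob's inequality gives
$$
\Pi_\alpha(\omega>x)\le2e^{-\alpha x^2/(64j)},\qquad0<x\le1.\tag{3}
$$
Oscillations on disjoint runs are independent under $\Pi_\alpha$.

Put $Z_\alpha=\int\mathcal L\,d\Pi_\alpha$ and $Z=\int Z_\alpha\,d\pi$. As in Ghosal et al. (2000), for any event $A$, set $\mathcal S$ of pairs $(\alpha,\lambda)$ and $z>0$, Fubini's theorem yields
$$
\mathbb E\,\Pi(\mathcal S\mid X^{(n)})\le\mathbb P(A^c)+\mathbb P(Z<z)+z^{-1}\int_{\mathcal S}\mathbb P_\lambda(A)\,d\Pi.\tag{4}
$$

Throughout, $n$ is large, $D$ is a number with $n^{1/3}\le D\le\min(N,n/\log^2n)$, and
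$$
\varepsilon=\sqrt{D/n},\qquad\alpha_*=nN/D^2,\qquad\ell=\lceil N/D\rceil .
$$
Thus $m\ell\asymp\alpha_*/\ell\asymp\varepsilon^{-2}\to\infty$. Fix a partition of the bins into at most $D$ runs, each of between $\ell$ and $2\ell$ bins. Let $\mathsf P$ denote averaging over these runs.

We always assume that $\lambda_0\le L$, and that $\lambda_0\ge b$ on an interval $I$ of length $b$, for fixed $L,b>0$. This holds uniformly over $\mathcal F$ and in Theorem 3. The symbol $O_P$ refers to the joint law of the data and a posterior draw. All estimates are uniform in $\lambda_0$.

### A.2 Marginal likelihood and posterior spread

For a positive vector $g$, let $\chi^2(g)=N^{-1}\sum_k(\bar\lambda_k-g_k)^2/g_k$. The next lemma is an analogue of the shifted small ball bound for Gaussian priors, cf. van der Vaart and van Zanten (2008).

**Lemma 2.** *Fix $C_0$. There is $C$ such that for all data, all $g\in[n^{-2},C_0]^N$ and all $\alpha\ge\alpha_*$,*
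$$
Z_\alpha\ge\mathcal L(g)\exp\{-\alpha S(\log g)-CD\}.
$$
*For deterministic $g$, we also have $\mathcal L(g)\ge e^{-n\chi^2(g)-D}$ with probability at least $1-e^{-D}$.*

*Proof.* Write $\theta=\log g+u$. Restrict the integral defining $Z_\alpha$ to the symmetric set where $|u_1|\le\varepsilon$ and $\max_k|u_k-u_1|\le8\varepsilon$. Pair $u$ with $-u$, and apply the arithmetic–geometric mean inequality and (1) at $\log g$. The sum in (1) is $O(n\varepsilon^2)=O(D)$, and the prior density of $\theta_1$ at $\log g_1$ is at least $n^{-C}$. Hence
$$
Z_\alpha\ge\mathcal L(g)\,e^{-\alpha S(\log g)-CD}\;\Pi_\alpha\Big(\max_k|\theta_k-\theta_1|\le8\varepsilon\Big).
$$

Cut the walk into at most $\lceil D\rceil$ stretches of at most $\ell$ steps. Each has variance at most $4\ell/\alpha\le8\varepsilon^2$. By Kolmogorov's inequality and symmetry, with conditional probability at least $1/4$ a stretch stays within $4\varepsilon$ of its start and has total increment of sign opposite to the current displacement. The last probability in the display is therefore at least $4^{-\lceil D\rceil}$.

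The second claim follows from $\mathbb E[1/\mathcal L(g)]=e^{n\chi^2(g)}$ and Markov's inequality. ∎

**Lemma 3.** *For every $K>0$ there is $\eta>0$ with the following properties.*

*(a) For all data and all $\alpha\le K\alpha_*$,*
$$
\Pi_\alpha\big(\|(\lambda-\lambda_0)\mathbf 1_I\|_1\le\eta\varepsilon\mid X^{(n)}\big)\le2^{-bD/7}.
$$

*(b) There is an event $A$ with $\mathbb P(A)\to1$ such that $\int\mathbb P_\lambda(A)\,d\Pi_\alpha\le e^{-KD}$ for all $\alpha\le\eta\alpha_*$.*

*Proof.* Choose $J\ge bD/7$ disjoint runs of $3\ell$ bins inside $I$, avoiding $B_1$. Call the middle $\ell$ bins of a run its core. Let $\phi_j$ equal $\min\{i/\ell,\,1,\,(3\ell+1-i)/\ell\}$ on the $i$th bin of run $j$, and zero outside that run. Then $S(t\phi_j)\le t^2/(2\ell)$.

We condition on the lines $\{\theta+t\phi_j:t\in\mathbb R\}$, along which the coordinates outside run $j$ are constant. Suppose that, for each $j$, an event $E_j$ concerns only run $j$ and has conditional probability at most $\rho$ on every such line. Conditioning successively shows that any $i$ of these events occur together with probability at most $\rho^i$. For $\rho\le1$, it follows that
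$$
\Pr(\text{at least half of the }E_j\text{ occur})\le(4\rho)^{J/2}.\tag{5}
$$
We also use the following fact. If a density $q$ on $\mathbb R$ satisfies $\sqrt{q(x+t)q(x-t)}\ge e^{-C}q(x)$ for $|t|\le s$, then integrating over $t$ gives $q(x)\le e^C/(2s)$.

(a) Let $E_j$ be the event that $\sum|\psi_k-\bar\lambda_k|\le\eta'\ell\varepsilon$, the sum being over run $j$, where $\eta'\le b/2$. For $\theta\in E_j$ and $u=t\phi_j$ with $|t|\le\varepsilon$, the right-hand side of (1) is at most $Cm\ell\varepsilon^2+K/2$, which is bounded. So the conditional posterior density of $t$ is at most $C_K/\varepsilon$ on $E_j$.

Along the line, the average of $\psi$ over the core is proportional to $e^t$. On $E_j$ it lies within $\eta'\varepsilon$ of a fixed number that is at least $b$. This confines $t$ to an interval of length $4\eta'\varepsilon/b$, so $\rho\le1/16$ for small $\eta'$. If fewer than half of the $E_j$ occur, the $L_1$ error on $I$ exceeds $J\eta'\ell\varepsilon/(2N)\ge b\eta'\varepsilon/14$. Now apply (5).

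(b) Let $Y_j$ be the count in core $j$, with true mean $\mu_j\ge bm\ell\ge16$. Let $E_j=\{|Y_j-\mu_j|\le2\sqrt{\mu_j}\}$, and let $A$ be the event that at least half of these occur. Under $\mathbb P$ they are independent and have probability at least $3/4$, so $\mathbb P(A)\to1$.

Now draw $\theta$ from $\Pi_\alpha$ and the data from $\mathbb P_\lambda$. The fact above, with $s=\sqrt{\ell/\alpha}$, bounds the conditional prior density of $t$ by $\sqrt{\alpha/\ell}$. The mean of $Y_j$ has the form $ce^t$, and $\int\Pr(\mathrm{Poisson}(ce^t)=y)\,dt=1/y$ for $y\ge1$. Summing over the values $y$ allowed by $E_j$ gives $\rho\le10\sqrt{\alpha/(\ell\min_j\mu_j)}\le10\sqrt{\eta/b}$. Apply (5) with small $\eta$. ∎

**Lemma 4.** *Consider $J$ disjoint runs of $2j$ bins. Suppose that the two halves of run $i$, in some order, have expected counts with $\mu_i^+\ge\max(\mu,\tfrac32\mu_i^-)$. There are a universal $c>0$ and an event $A$ such that $\mathbb P(A^c)\le2Je^{-c\mu}$ and*
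$$
\int\mathbb P_\lambda(A)\,d\Pi_\alpha\le\big(e^{-c\mu}+2e^{-c\alpha/j}\big)^J\qquad(\alpha\ge2).
$$

*Proof.* Take $t=0.08$, so that $e^{5t}<3/2$. Let $A_i$ be the event that the counts in the two halves satisfy $Y_i^+\ge e^{-t}\mu_i^+$ and $Y_i^-\le e^{-4t}\mu_i^+$. Put $A=\bigcap_iA_i$. Chernoff's bound gives the first claim.

If the oscillation $\omega_i$ on run $i$ is at most $t$, then under $\lambda$ either $Y_i^+$ has mean at most $e^{-2t}\mu_i^+$, or $Y_i^-$ has mean at least $e^{-3t}\mu_i^+$. In both cases $\mathbb P_\lambda(A_i)\le e^{-c\mu}$. Thus $\mathbb P_\lambda(A)\le\prod_i(e^{-c\mu}+\mathbf 1\{\omega_i>t\})$. Integrate, using independence and (3). ∎

### A.3 Upper bounds

**Lemma 5.** *Let $N\le n/\log^2n$.*

*(a) If Assumption 2 holds, or if $\alpha$ is fixed at $1$, then $\|\lambda-\bar\lambda\|_2=O_P(\sqrt{N/n})$.*

*(b) If Assumption 2 holds and some deterministic $g$ as in Lemma 2 satisfies $n\chi^2(g)+\alpha_*S(\log g)\lesssim D$, then $\|\lambda-\mathsf P\lambda_0\|_2=O_P(\varepsilon)$.*

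*Proof.* We first bound the heights by a reflection argument. Put $z=\log(3L)$. Since $m\ge\log^2n$, with probability tending to one $H_k'\le m_k'e^z$ for all $k$.

Suppose some $\theta_k$ exceeds $z+1$. On the maximal run around $k$ where $u_i=\theta_i-z$ is positive, replace $\theta_i$ by $z-u_i$. This does not increase any $|\nabla\theta_i|$. It therefore lowers $U$ by at least $2\sum_im_i'e^z(\sinh u_i-u_i)\ge cm$. For a given run the map preserves Lebesgue measure, and there are at most $N^2$ runs. So $\max\theta_k>z+1$ has posterior probability at most $N^2e^{-cm}\to0$, whatever $\alpha$ is. We may henceforth assume that $\max\psi_k\le\Lambda:=9L$.

(a) By Chebyshev's inequality, we may also assume that $|H-m\bar\lambda|^2\le2Ln$ and $\sum H_k'\le2Ln$. We must show that $m|\psi-\bar\lambda|=O_P(\sqrt n)$.

*The range $\alpha\le8m$.* Under $\Pi_\alpha(\cdot\mid X^{(n)})$, integration by parts shows that $\partial_kU$ has mean zero, and that its second moment is the mean of $\partial_k^2U\le m_k'\psi_k+\alpha$. Summing the first identity over $k$ shows that $\sum m_k'\psi_k$ has mean $\sum H_k'$. Hence $|\operatorname{grad}U|^2$ has mean at most $2Ln+8n$. Since
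$$
\partial_kU=m_k'\psi_k-H_k'+\alpha\nabla^*V'(\nabla\theta)_k,
$$
it suffices to show that $\alpha^2|V'(\nabla\theta)|^2\lesssim n$. As $(V')^2\le\min(1,V)$, this holds if $\alpha\le1$ or $\alpha S(\theta)\le4N$.

Under Assumption 2, the conditional density of $\alpha$ given $\theta$ and the data is $q(\alpha)\propto\pi(\alpha)c_\alpha^{N-1}e^{-\alpha S(\theta)}$. By (2), $q(\alpha)\le C2^Ne^{-\alpha S(\theta)/2}q(\alpha/2)$ for $\alpha\ge1$. So the event $\{\alpha>1,\ \alpha S(\theta)>4N\}$ has posterior probability $O(2^Ne^{-2N})$.

*The range $\alpha>8m$.* Given $\psi$, define
$$
\psi_k'=\max(\psi_k,1/n),\qquad v=(\bar\lambda-\psi')/(\Lambda+6),\qquad g_k=\psi_k'e^{v_k}.
$$
Then $\mathcal L(\psi')\ge e^{-1}\mathcal L(\psi)$ and $S(\log g)\le2S(\theta)+2|v|^2$. Since $e^{v_k}\le1+v_k+v_k^2$,
$$
\log\frac{\mathcal L(g)}{\mathcal L(\psi')}\ge\langle H-m\bar\lambda,v\rangle+6m|v|^2\ge5m|v|^2-LN/2 .
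$$
Apply Lemma 2 with $D=N$, and integrate over smoothing parameters in $[m,2m]$, which have hyperprior mass at least $n^{-C}$. This gives
$$
\mathcal L(\psi)/Z\le\exp\{CN+4mS(\theta)-m|v|^2\}.
$$
By (2), $\int e^{4mS}d\Pi_\alpha=(c_\alpha/c_{\alpha-4m})^{N-1}\le2^N$ for $\alpha>8m$. So within this range, $\{m|v|^2>MN\}$ has posterior probability at most $2^Ne^{(C-M)N}$. Taking $M$ large proves (a).

(b) Lemma 2 and $\pi([\alpha_*,2\alpha_*])\ge n^{-C}$ give $Z\ge e^{-C_1D}$ with probability tending to one. We apply (4) three times with $z=e^{-C_1D}$.

First, Lemma 3(b) excludes $\alpha\le\eta\alpha_*$ for a small $\eta$.

Second, let $\omega_j$ be the oscillations on the runs defining $\mathsf P$. For $\alpha>\eta\alpha_*$, (3) shows that $\exp\{c\min(\omega_j,1)^2/\varepsilon^2\}$ has prior mean at most $3$, for some $c>0$. The set where $\sum_j\min(\omega_j,1)^2>MD\varepsilon^2$ thus has prior mass at most $3^De^{-cMD}$, and is excluded for large $M$. Outside it, $\|\lambda-\mathsf P\lambda\|_2^2\le4\Lambda^2M\varepsilon^2$.

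Third, let $Y$ be the vector of counts on these runs, with mean $\mu^\lambda$ under $\mathbb P_\lambda$. Chernoff's bound gives $\mathbb P_\lambda(|\sqrt{Y_j}-(\mu_j^\lambda)^{1/2}|\ge x)\le2e^{-x^2}$. Taking square roots coordinatewise, we obtain
$$
\mathbb P_\lambda\big(|\sqrt Y-\sqrt{\mu^\lambda}|\ge M\sqrt D\big)\le3^De^{-M^2D/2}.
$$
The event $A=\{|\sqrt Y-\sqrt{\mu^{\lambda_0}}|\le2\sqrt D\}$ has $\mathbb P(A)\to1$. For large $M$, it excludes all $\lambda$ with $|\sqrt{\mu^\lambda}-\sqrt{\mu^{\lambda_0}}|>(M+2)\sqrt D$. The remaining ones satisfy
$$
\|\mathsf P\lambda-\mathsf P\lambda_0\|_2^2\le\frac{4\Lambda}{n}\,|\sqrt{\mu^\lambda}-\sqrt{\mu^{\lambda_0}}|^2\lesssim\varepsilon^2 .\qquad∎
$$

For Theorem 1(ii) the marginal likelihood can be too small for this argument, so we analyse the posterior directly. We need three published results.

* **Brascamp and Lieb (1976).** If $-\log$ of a density has Hessian at least a fixed positive definite matrix $Q$, then $\langle a,u\rangle$ has variance at most $a^{\top}Q^{-1}a$. Applied to exponential tilts, this shows that $\langle a,u\rangle$ is sub-Gaussian around its mean with the same variance parameter.
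* **Guédon (1999), extending Lovász and Simonovits (1993).** If $\mu$ is a log-concave probability measure, $\mathcal C$ is a symmetric convex body and $t\ge1$, then $1-\mu(t\mathcal C)\le(1-\mu(\mathcal C))^{(t+1)/2}$.
* **The FKG inequality (see Karlin and Rinott, 1980).** If $\partial_i\partial_jU\le0$ for $i\ne j$, then increasing functions are nonnegatively correlated under the density proportional to $e^{-U}$.

**Lemma 6.** *Let $D=n^{(h+2)/(5h+2)}\le N$, $\log N\lesssim\log n$ and $\alpha=\alpha_*$. There is $K$ such that, uniformly over $\lambda_0\in\mathcal F+K\varepsilon$, the posterior satisfies $\|\lambda-\lambda_0\|_2=O_P(\varepsilon)$ and $\max\psi_k=O_P(1)$.*

*Proof.* Constants below do not depend on $K$, which is large. Put $\delta=\varepsilon^{1/h}$ and $w=N\delta$. The choice of $D$ gives
$$
m\varepsilon w=\alpha/w=\varepsilon^{-3/2},\qquad w/\ell\to\infty .
$$
Extend $\lambda_0$ continuously by constants outside $[0,1]$, and let $g_k$ be its average over $[k/N-\delta,k/N+\delta]$. Then
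$$
K\varepsilon\le g_k\le C,\qquad|g_k-\bar\lambda_k|\le C\varepsilon,\qquad|\nabla g_k|\le C\varepsilon/w .
$$
In particular $g_i\asymp g_k$ for $|i-k|\le w$. Write $\gamma=\log g$ and $u=\theta-\gamma$.

*Step 1: a uniformly convex modification.* Choose functions $\tilde e$ and $\tilde V$ equal to $\exp$ on $[-3,3]$ and to $V$ on $[-7,7]$ respectively, with second derivatives in $[c,C]$ and bounded third derivatives. Let $\tilde\Pi$ have density proportional to $e^{-\tilde U}$, where
$$
\tilde U(u)=\sum_k\{m_k'g_k\tilde e(u_k)-H_k'u_k\}+\alpha\sum_k\tilde V(\nabla\gamma_k+\nabla u_k).
$$
The Hessian of $\tilde U$ dominates a multiple of $Q(v)=m\sum g_kv_k^2+\alpha|\nabla v|^2$. Comparing $v_k$ with the average of $v$ over a run of $j\le w$ bins containing $k$ gives $v_k^2\le C\{(mg_kj)^{-1}+j/\alpha\}Q(v)$. The choices $j=\lfloor w\rfloor$ and $j=\ell$ yield
$$
v_k^2\le C\sigma_k^2\,Q(v),\qquad\sigma_k^2=\min(\varepsilon^{3/2},\varepsilon^2/g_k).\tag{6}
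$$
So under $\tilde\Pi$, $u_k$ is sub-Gaussian with variance parameter $C\sigma_k^2$, and $\nabla u_k$ has variance at most $C/\alpha$.

*Step 2: an equation for the mean.* Let $\bar u$ be the mean of $\tilde\Pi$. By Taylor's formula, the means of $\tilde e'(u_k)$ and $\tilde V'(\nabla\gamma_k+\nabla u_k)$ are
$$
1+a_k\bar u_k+O(\sigma_k^2)\qquad\text{and}\qquad\kappa_k(\nabla\gamma_k+\nabla\bar u_k)+O(1/\alpha),
$$
with $a_k,\kappa_k\in[c,C]$. Put $d_k=m_k'g_ka_k$ and $(\mathcal Av)_k=d_kv_k+\alpha\nabla^*(\kappa\nabla v)_k$. Since $\operatorname{grad}\tilde U$ has mean zero,
$$
(\mathcal A\bar u)_k=y_k+O(1)\mathbf 1_{k=1}+O(m\varepsilon)+\nabla^*R_k',
$$
where $y=H-m\bar\lambda$ and $|R_k'|\le C\varepsilon^{-1/2}/g_k$.

Decompose $y=\mathsf Py+\nabla^*W$, with $W_k=-\sum_{i<k}(y-\mathsf Py)_i$. Both $\ell(\mathsf Py)_k$ and $W_k$ are centred linear combinations, with bounded coefficients, of the counts in one run. These counts have total mean $O(g_k/\varepsilon^2)$. Thus $z_k=\varepsilon g_k^{-1/2}(\ell|(\mathsf Py)_k|+|W_k|)$ satisfies $\mathbb Ez_k^2\le C$, and $\max z_k=O_P(\log n)$ by Bernstein's inequality. Decomposing the term $O(1)\mathbf 1_{k=1}$ in the same way, we arrive at
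$$
\mathcal A\bar u=r+\nabla^*R,\qquad|r_k|\le Cm\varepsilon(1+z_k\sqrt{g_k}),\qquad|R_k|\le C\Big(\frac{\varepsilon^{-1/2}}{g_k}+\frac{z_k}{\varepsilon}\Big).\tag{7}
$$

*Step 3: a uniform bound.* The matrix $\mathcal A$ is positive definite with nonpositive off-diagonal entries, so $\mathsf G=\mathcal A^{-1}$ has nonnegative entries. Also $\sum_j\mathsf G_{kj}d_j=1$, and $\mathsf G_{kk}\le C\varepsilon^{3/2}$ by (6). Summing the equations that define the $k$th column of $\mathsf G$ from either end shows that $\mathsf G_{kj}$ increases for $j\le k$ and decreases afterwards. Its total variation is therefore at most $2\mathsf G_{kk}$. Hence
$$
\max|\bar u_k|\le\max|r_k|/d_k+C\varepsilon^{3/2}\max|R_k|\le C/K+O_P(\sqrt\varepsilon\log n).
$$
For large $K$ this is at most $1/2$ with probability tending to one. On that event, the cube $\mathcal C=[-1,1]^N$ has $\tilde\Pi(\mathcal C)\ge1-2N\exp(-c\varepsilon^{-3/2})\to1$.

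*Step 4: a quadratic bound.* Put $F_0^2=m\sum g_k^2\bar u_k^2$ and $F_1^2=\alpha\sum g_k(\nabla\bar u_k)^2$. Since $\alpha(\nabla g_k)^2\le Cm\varepsilon^3$, we have
$$
F_2^2:=\alpha\sum\bar u_{k-1}^2(\nabla g_k)^2/g_k\le CK^{-3}F_0^2 .
$$
Multiply (7) by $g_k\bar u_k$ and sum. Using $\nabla(g\bar u)_k=g_k\nabla\bar u_k+\bar u_{k-1}\nabla g_k$ and the Cauchy–Schwarz inequality, we get
$$
c(F_0^2+F_1^2)-CF_1F_2\le F_0\Big(\sum r_k^2/m\Big)^{1/2}+(F_1+F_2)\Big(\sum g_kR_k^2/\alpha\Big)^{1/2}.
$$
By (7), both sums on the right have expectation $O(n\varepsilon^2)$. For large $K$ we conclude that $F_0^2=O_P(n\varepsilon^2)$. Adding the variances from (6) shows that $N^{-1}\sum g_k^2u_k^2=O_P(\varepsilon^2)$ under $\tilde\Pi$.

*Step 5: return to the posterior.* The true posterior law $\mu$ of $u$ is log-concave, and it is proportional to $\tilde\Pi$ on $3\mathcal C$. Guédon's inequality with $t=3$ gives
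$$
\mu(\mathcal C)\ge2-\mu(3\mathcal C)/\mu(\mathcal C)\ge2-1/\tilde\Pi(\mathcal C).
$$
By Step 3, the total variation distance between $\mu$ and $\tilde\Pi$ tends to zero in probability. On $\mathcal C$ we have $|\psi_k-g_k|\le2g_k|u_k|$. Together with Step 4 and $\|g-\lambda_0\|_2\lesssim\varepsilon$, this proves both claims. ∎

### A.4 Proofs of the theorems

We first construct the least favourable intensities. Given $\delta\to0$ with $N\delta\ge1$, put $j=\lceil N\delta\rceil$, $\delta'=j/N$, $J=\lfloor1/(8\delta')\rfloor$ and $a=L\delta^h/8$. Define
$$
\lambda^\delta(x)=2a+a\sin(\pi x/\delta')\,\mathbf 1\{x\le2J\delta'\}+\tfrac L2\big(x-\tfrac12\big)_+ .
$$
Each nonconstant term has Hölder constant at most $L/2$, so $\lambda^\delta$ is a strictly positive member of $\mathcal F$. Each of the $J$ periods of the sine is a run of $2j$ bins. Its halves have expected counts $na\delta'(2\pm2/\pi)$, whose ratio exceeds $3/2$.

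We use two comparison vectors. Let $g^{(1)}$ consist of the bin averages of $\lambda^\delta$, and $g^{(2)}$ of the bin averages with the sine removed. Then
$$
\chi^2(g^{(1)})=0,\quad S(\log g^{(1)})\lesssim\frac1{N\delta^2};\qquad\chi^2(g^{(2)})\le a,\quad S(\log g^{(2)})\lesssim\frac1{N\delta^h}.\tag{8}
$$
The first bound on $S$ holds because $\log\lambda^\delta$ has Lipschitz constant $O(1/\delta)$. For the second, $g=g^{(2)}$ satisfies
$$
(\nabla\log g_k)^2\le\frac{(\nabla g_k)^2}{g_kg_{k-1}}\le\frac L{2N}\Big(\frac1{g_{k-1}}-\frac1{g_k}\Big),
$$
and the sum telescopes.

In each proof below, $D$ is chosen so that $\varepsilon=\varepsilon_n$. In Theorems 1 and 2 we have $D\ge n^{1/(2h+1)}$. Hence, on $\mathcal F$, both $\|\bar\lambda-\lambda_0\|_2$ and $\|\mathsf P\lambda_0-\lambda_0\|_2$ are $O(D^{-h})=O(\varepsilon)$. The same holds in Theorem 3 with $h=1$.

*Proof of Theorem 1.* Let $D=\min(N,n^{(h+2)/(5h+2)})$.

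(i) Take $\delta=\varepsilon^{1/h}$ and $\lambda_0=\lambda^\delta$. The bounds on $D$ give $1\le D\delta\le\varepsilon^{-1/2}$. For any fixed $K$, Lemma 3(a) handles all $\alpha\le K\alpha_*$. It remains to treat $\alpha\ge K\alpha_*$ for one large $K$. In this range
$$
\tau:=\alpha/(N\delta^2)\ge Kn/(D\delta)^2\ge Kn\varepsilon\ge KD .
$$
By Lemma 2 with $g^{(2)}$, with probability tending to one and simultaneously for all these $\alpha$,
$$
\log Z_\alpha\ge-C(K^{-1}+\delta^{2-h})\tau.\tag{9}
$$

If $\theta$ oscillates by at most $1/4$ on a period, comparing the masses of the two halves shows that the $L_1$ error on that period is at least $a\delta'/2$. Let $\mathcal B=\{\|\lambda-\lambda_0\|_1\le\eta_1\varepsilon\}$, with $\eta_1$ small and independent of $K$. On $\mathcal B$, the oscillation exceeds $1/4$ on at least half of the periods. Since $\alpha/j\asymp\tau\delta\ge1/\varepsilon$, inequality (3) gives
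$$
\Pi_\alpha(\mathcal B)\le2^J(2e^{-c\alpha/j})^{J/2}\le e^{-c_1\tau},
$$
with $c_1$ independent of $K$. So $Z_\alpha(\mathcal B)=\int_{\mathcal B}\mathcal L\,d\Pi_\alpha$ has expectation at most $e^{-c_1\tau}$.

Apply Markov's inequality on the grid $\alpha=K\alpha_*(1+1/N)^i$, $i\ge0$. Outside an event of probability $O(Ne^{-c_1n\varepsilon/2})=o(1)$, we get $Z_\alpha(\mathcal B)\le e^{-c_1\tau/2}$ at every grid point. By (2), the prior density at any $\alpha$ is at most $e$ times that at the preceding grid point. Hence $Z_\alpha(\mathcal B)\le e^{1-c_1\tau/4}$ for all $\alpha\ge K\alpha_*$. For large $K$, (9) now shows that $Z_\alpha(\mathcal B)/Z_\alpha\to0$ uniformly in this range.

(ii) If $N\le n^{(h+2)/(5h+2)}$, take $\alpha=1$ and use Lemma 5(a). Otherwise take $\alpha=\alpha_*$.

Add to the data independent Poisson points of intensity $K\varepsilon$ per realisation, with $K$ from Lemma 6. This multiplies the posterior density by an increasing function of $\theta$. By the FKG inequality, it can only raise the probability of an increasing event. Lemma 6 therefore gives $\|(\lambda-\lambda_0)_+\|_1=O_P(\varepsilon)$ and $\psi_1=O_P(1)$ for the original posterior too.

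Conditioning on lines parallel to $(1,\dots,1)$ shows that $\sum m_k'\psi_k=n\int\lambda+\beta_1\psi_1$ has posterior law $\mathrm G(\sum H_k',1)$. So $\int(\lambda-\lambda_0)=O_P(n^{-1/2})$. The claim follows from
$$
\|\lambda-\lambda_0\|_1=2\|(\lambda-\lambda_0)_+\|_1-\int(\lambda-\lambda_0).\qquad∎
$$

*Proof of Theorem 2.* Let $D=\min(N,n^{(h+2)/(3h+2)})$ and $\delta=D^{-2/(h+2)}$. Then
$$
\tau:=n\delta^h=\alpha_*/(N\delta^2)\ge D,
$$
with equality if $N\ge n^{(h+2)/(3h+2)}$.

(i) Take $\lambda_0=\lambda^{K\delta}$ for a large $K$. Lemma 2 with $g^{(1)}$ gives, with probability tending to one,
$$
Z\ge\pi([\alpha_*,2\alpha_*])\,e^{-C\tau}.\tag{10}
$$
Apply Lemma 4 to the periods. Here $J\asymp1/(K\delta)$ and $J\mu\asymp K^h\tau$, while $J\alpha/j\gtrsim K\tau$ for $\alpha\ge K^3\alpha_*$. Both $\mu$ and $\alpha/j$ are $\gtrsim D\delta$, which is at least a positive power of $n$. Hence $\mathbb P(A)\to1$ and
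$$
\int_{\{\alpha\ge K^3\alpha_*\}}\mathbb P_\lambda(A)\,d\Pi\le\pi([\alpha_*,\infty))\,e^{-cK^h\tau}.\tag{11}
$$
The constants $c$ and $C$ do not depend on $K$. For large $K$, Assumption 1 and (4) therefore show that the posterior probability of $\alpha\ge K^3\alpha_*$ tends to zero. (This is trivial if $\pi([\alpha_*,\infty))=0$.) Lemma 3(a) completes the proof.

(ii) If $N\le n^{(h+2)/(3h+2)}$, use Lemma 5(a). Otherwise extend $\lambda_0$ as in Lemma 6, and let $g_k$ be $\delta^h$ plus the average of $\lambda_0$ over $[k/N-\delta,k/N+\delta]$. Then $\chi^2(g)\lesssim\delta^h$ and $|\nabla\log g_k|\lesssim1/(N\delta)$. Thus $n\chi^2(g)+\alpha_*S(\log g)\lesssim\tau=D$, and Lemma 5(b) applies. ∎

*Proof of Theorem 3.* Let $D=\min(N,n^{(p+2)/(3p+4)})$ and $\delta=D^{-2/(p+2)}$. Then $N\delta\to\infty$ and
$$
\tau:=n\delta^{p+1}=\alpha_*/(N\delta)\ge D,
$$
with equality if $N\ge n^{(p+2)/(3p+4)}$.

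Let $g$ consist of the bin averages of $\max(|x-x_0|,\delta)^pf(x)$. Since $0\le g_k-\bar\lambda_k\le g_k$, we have $\chi^2(g)\le N^{-1}\sum(g_k-\bar\lambda_k)\lesssim\delta^{p+1}$. Also $|\nabla\log g_k|\lesssim\{N\max(|k/N-x_0|,\delta)\}^{-1}$, so $S(\log g)\lesssim1/(N\delta)$. Together,
$$
n\chi^2(g)+\alpha_*S(\log g)\lesssim\tau.\tag{12}
$$

(i) Lemma 2 and (12) give (10). Apply Lemma 4 to the single run formed by the first $2j$ full bins on one side of $x_0$, where $j=\lceil KN\delta\rceil$. The ratio of the expected counts of its halves tends to $2^{p+1}-1\ge3$. Moreover $\mu\gtrsim K\tau$, and $\alpha/j\gtrsim K\tau$ for $\alpha\ge K^3\alpha_*$. So (11) holds with $h=1$.

As before, the posterior probability of $\alpha\ge K^3\alpha_*$ tends to zero for large $K$. Now apply Lemma 3(a) on a subinterval of $I$ that stays away from $x_0$.

(ii) If $N\le n^{(p+2)/(3p+4)}$, use Lemma 5(a). Otherwise $\tau=D$, and Lemma 5(b) applies by (12). ∎
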